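# BEYOND CONDITION (C): EXACT THRESHOLDS FOR AN UNRELAXED INERTIAL EXTRAGRADIENT VISCOSITY ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbas and Iqbal introduced an inertial extragradient viscosity algorithm for a common solution of a monotone Lipschitz variational inequality and a fixed point problem in a real Hilbert space. The mapping $T$ is applied without relaxation and is assumed to satisfy Suzuki's Condition (C). Keeping their algorithm and their other hypotheses, we prove strong convergence for every quasi-nonexpansive $T$ with a mean demiclosedness property. We then consider quasi-nonexpansive mappings that may increase the squared distance between a point $y$ near a fixed point and a point away from it by a multiple of $\psi(\|y-Ty\|)$, where $\psi$ is nondecreasing. In dimension at least two, the algorithm converges to a solution for all such mappings if and only if $\psi(r)=O(r^2)$ as $r\to0$. For continuous mappings, the exact condition is $\liminf\psi(r)/r^2<\infty$ in infinite dimension and $\liminf\psi(r)/r=0$ in finite dimension at least two. In particular, Condition (C) can be replaced by Condition $(C_\lambda)$ for any $\lambda>0$, but not by Condition (E).

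**Keywords.** Variational inequality; Extragradient method; Viscosity method; Generalized nonexpansive mapping; Nonlinear ergodic theorem.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $E$. Given $\mathscr A:E\to E$, the variational inequality problem asks for $x^*\in C$ with
$$\langle \mathscr Ax^*,y-x^*\rangle\ge0,\qquad\forall\,y\in C. \tag{1.1}$$
We write $VI(C,\mathscr A)$ for its solution set. For monotone Lipschitz operators, Korpelevich's extragradient method [12] solves (1.1) with two projections onto $C$ per step. Censor, Gibali and Reich [6] replaced the second one by a projection onto a half-space, and Tseng [20] replaced it by an explicit correction. These steps are often combined with inertia [2], and with the anchoring of Halpern [10] or the viscosity term of Moudafi [15], which give convergence in norm.

Suppose that the solution must also lie in the fixed point set $F(T)$ of a mapping $T:E\to E$. The usual approach replaces $T$ by a relaxation $(1-\beta_n)I+\beta_nT$, with $\beta_n$ bounded away from $0$ and $1$. It covers quasi-nonexpansive and demicontractive mappings with $I-T$ demiclosed at zero; see [14, 18, 19, 21]. Much recent work weakens the assumptions on $\mathscr A$; see, e.g., [16, 21].

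Less is known when $T$ is applied without relaxation, because the basic energy estimate then gives no control of $\|x-Tx\|$. The classical theorems [10, 23, 24] compare consecutive iterates and assume that $T$ is nonexpansive; see [8] for recent quantitative results. Abbas and Iqbal [1, Theorem 3.1] stated a strong convergence theorem for an unrelaxed inertial subgradient extragradient algorithm in which $T$ satisfies Suzuki's Condition (C) [17]. This is the closest earlier result that we know. Their proof of $\|x_{n+1}-x_n\|\to0$ applies [1, Lemma 2.3] to a recursion containing the constant term $\lambda_0L_1$, which is not summable. We use a different argument, which also gives a complete proof of their statement.

We ask how much $T$ may expand distances before this algorithm fails. Consider quasi-nonexpansive mappings satisfying
$$\|Tx-Ty\|^2\le\|x-y\|^2+K\psi(\|y-Ty\|)$$
only when $y$ is near a fixed point and $x$ lies in an annulus around that point (Definition 2.1). Mappings with Condition (C) and a fixed point satisfy this with $\psi=0$. Under the remaining hypotheses of [1, Theorem 3.1], we obtain the following answer, with limits taken as $r\downarrow0$.

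| Mappings | Convergence to a solution for the whole class holds if and only if | For $\psi(r)=r^s$ |
|---|---|---|
| all, $\dim E\ge2$ | $\limsup\psi(r)/r^2<\infty$ | $s\ge2$ |
| continuous, $\dim E=\infty$ | $\liminf\psi(r)/r^2<\infty$ | $s\ge2$ |
| continuous, $2\le\dim E<\infty$ | $\liminf\psi(r)/r=0$ | $s>1$ |

To our knowledge, these thresholds are new even for Halpern's iteration, which is a special case of the algorithm and in which all the counterexamples for the table occur.

Section 2 contains the definitions and a lemma on real sequences. Section 3 proves convergence of both algorithms of [1], derives the thresholds, and gives a converse for individual continuous mappings in finite dimension. Section 4 constructs the counterexamples.

## 2. PRELIMINARIES

Strong and weak convergence are written $\to$ and $\rightharpoonup$. The metric projection onto a nonempty closed convex set $D$ satisfies $\langle x-P_Dx,y-P_Dx\rangle\le0$ for $y\in D$. For $T:E\to E$, put $r(y)=\|y-Ty\|$. The mapping $T$:

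1. is *quasi-nonexpansive* if $F(T)\neq\emptyset$ and $\|Tx-q\|\le\|x-q\|$ for all $x\in E$ and $q\in F(T)$;
2. satisfies *Condition $(C_\lambda)$* if $\lambda r(y)\le\|x-y\|$ implies $\|Tx-Ty\|\le\|x-y\|$;
3. satisfies *Condition (E)* if, for some $\kappa\ge1$, $\|y-Tx\|\le\kappa r(y)+\|x-y\|$ for all $x,y\in E$.

Condition (C) is $(C_{1/2})$, and it implies (E) [17]. Conditions (E) and $(C_\lambda)$, $0<\lambda<1$, come from [9]; see also [4]. We allow every $\lambda>0$.

If $T$ is quasi-nonexpansive, then $F(T)$ is closed and convex, and
$$r(y)^2\le2\langle y-Ty,y-q\rangle,\qquad r(y)\le2\|y-q\|\qquad(y\in E,\ q\in F(T)). \tag{2.1}$$
If $\mathscr A$ is monotone and continuous, Minty's lemma states that $VI(C,\mathscr A)$ consists of the $x\in C$ with $\langle\mathscr Ac,c-x\rangle\ge0$ for all $c\in C$. This set is therefore closed and convex.

A *gauge* is a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$.

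**Definition 2.1.** A quasi-nonexpansive mapping $T:E\to E$ belongs to $\mathcal N(\psi)$ if, for all $q\in F(T)$ and $0<R_1<R_2$, there are $\delta,K>0$ such that
$$\|Tx-Ty\|^2\le\|x-y\|^2+K\psi(r(y)) \tag{2.2}$$
whenever $\|y-q\|\le\delta$ and $R_1\le\|x-q\|\le R_2$.

**Definition 2.2.** A sequence $\{\xi_j\}_{j\ge1}$ is a *weak limit orbit* of $T$ if there is a bounded family $\{z_{i,j}\}_{i,j\ge1}$ such that, for each $j$,
$$z_{i,j}\rightharpoonup\xi_j\quad\text{and}\quad z_{i,j+1}-Tz_{i,j}\to0\qquad(i\to\infty).$$
We call $T$ *mean demiclosed* if, for every weak limit orbit, all weak cluster points of the means $\frac1l\sum_{j=1}^l\xi_j$ lie in $F(T)$.

Taking $z_{i,j}$ independent of $j$ shows that this property implies demiclosedness of $I-T$ at zero.

The next lemma plays the role of Maingé's lemma [13]. It selects arbitrarily long blocks of indices, in the manner of Riesz's rising sun lemma.

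**Lemma 2.1.** *Let $a_n\ge0$, $\alpha_n>0$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $a_{n+1}\le a_n+M\alpha_n$ for some $M>0$. If $0<\varepsilon<\limsup a_n$ and $\theta>0$, there are $n_1<n_2<\cdots$ such that*
$$a_{n_i}\ge\varepsilon,\qquad a_{n_i+l}\ge a_{n_i}-\theta\sum_{j=0}^{l-1}\alpha_{n_i+j}\quad(1\le l\le i). \tag{2.3}$$

*Proof.* Otherwise there are $i$ and $N$ such that every $n\ge N$ with $a_n\ge\varepsilon$ has some $l(n)\in\{1,\dots,i\}$ with
$$a_{n+l(n)}<a_n-\theta\sum_{j=0}^{l(n)-1}\alpha_{n+j}.$$
Put $l(n)=1$ if $a_n<\varepsilon$, and define $m_0=N$, $m_{t+1}=m_t+l(m_t)$. If $a_{m_t}\ge\varepsilon$ for all large $t$, then $\sum\alpha_n=\infty$ forces $a_{m_t}\to-\infty$. Hence $a_{m_t}<\varepsilon$ infinitely often. Moreover,
$$a_{m_{t+1}}\le\max\{a_{m_t},\varepsilon+M\alpha_{m_t}\}.$$
Induction from arbitrarily large $t$ with $a_{m_t}<\varepsilon$ gives $\limsup_t a_{m_t}\le\varepsilon$. Since $m_{t+1}-m_t\le i$ and $a_{n+1}\le a_n+M\alpha_n$, we get $\limsup a_n\le\varepsilon$, a contradiction. □

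## 3. MAIN RESULTS

Throughout this section, $\mathscr A:E\to E$ is monotone and $L$-Lipschitz, $S:E\to E$ is nonexpansive, $f:E\to E$ is a contraction with constant $k\in[0,1)$, and $T:E\to E$ is quasi-nonexpansive. We assume that $\Omega=F(T)\cap VI(C,\mathscr A)\ne\emptyset$. Let $p$ be the unique fixed point of $P_\Omega\circ f$, so that
$$\langle fp-p,q-p\rangle\le0,\qquad\forall\,q\in\Omega. \tag{3.1}$$

### 3.1. The subgradient extragradient algorithm

**Algorithm 1** (Abbas and Iqbal [1])

**Initialization:** Choose $\mu\in(0,1)$, $\lambda_1>0$, $\alpha_n\in(0,1)$, $\gamma_n\ge0$ and $x_0,x_1\in E$.

**Step 1:** Put $w_n=x_n+\gamma_n(Sx_n-Sx_{n-1})$, $y_n=P_C(w_n-\lambda_n\mathscr Aw_n)$ and
$$\lambda_{n+1}=\begin{cases}\min\Big\{\mu\dfrac{\|w_n-y_n\|}{\|\mathscr Aw_n-\mathscr Ay_n\|},\lambda_n\Big\},&\mathscr Aw_n\ne\mathscr Ay_n,\\ \lambda_n,&\text{otherwise.}\end{cases}$$

**Step 2:** Put $z_n=P_{C_n}(w_n-\lambda_n\mathscr Ay_n)$, where
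$$C_n=\{x\in E:\langle w_n-\lambda_n\mathscr Aw_n-y_n,x-y_n\rangle\le0\}.$$

**Step 3:** Put $x_{n+1}=\alpha_nfz_n+(1-\alpha_n)Tz_n$.

The following estimates are standard (cf. [1, 6]). They do not depend on Step 3.

**Lemma 3.1.** *Let $\nu=(1+\mu)/2$. For all large $n$ and all $q\in VI(C,\mathscr A)$,*
$$\|z_n-q\|^2\le\|w_n-q\|^2-(1-\nu^2)\|w_n-y_n\|^2,\qquad\|z_n-w_n\|\le2\|w_n-y_n\|.$$
*If $w_{n_i}\rightharpoonup\xi$ and $w_{n_i}-y_{n_i}\to0$, then $\xi\in VI(C,\mathscr A)$.*

*Proof.* The sequence $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/L\}$, so it has a positive limit. Put $d_n=\lambda_n(\mathscr Aw_n-\mathscr Ay_n)$. For large $n$,
$$\|d_n\|\le\mu\frac{\lambda_n}{\lambda_{n+1}}\|w_n-y_n\|\le\nu\|w_n-y_n\|.$$
We omit the index $n$ on vectors and step sizes. Since $q,z\in C_n$ and $\langle\mathscr Ay,y-q\rangle\ge0$,
$$\begin{aligned}\|z-q\|^2&\le\|w-\lambda\mathscr Ay-q\|^2-\|w-\lambda\mathscr Ay-z\|^2\\
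&\le\|w-q\|^2-\|w-z\|^2-2\lambda\langle\mathscr Ay,z-y\rangle\\
&=\|w-q\|^2-\|w-y\|^2-\|z-y\|^2+2\langle w-\lambda\mathscr Aw-y+d,z-y\rangle\\
&\le\|w-q\|^2-\|w-y\|^2+\|d\|^2.\end{aligned}$$
Also $y=P_{C_n}(w-\lambda\mathscr Aw)$, so $\|z-y\|\le\|d\|$. This proves both estimates.

For $c\in C$, the definition of $y$ and monotonicity give
$$\langle w-y-d,y-c\rangle\ge\lambda\langle\mathscr Ay,y-c\rangle\ge\lambda\langle\mathscr Ac,y-c\rangle. \tag{3.2}$$
Passing to the limit along $n_i$ yields $\xi\in C$ and $\langle\mathscr Ac,\xi-c\rangle\le0$. Minty's lemma completes the proof. □

**Theorem 3.1.** *Let $T$ be mean demiclosed, and suppose that*

1. $\alpha_n\to0$,
2. $\sum_{n}\alpha_n=\infty$,
3. $\alpha_n/\alpha_{n+1}\to1$,
4. $\frac{\gamma_n}{\alpha_n}\|x_n-x_{n-1}\|\to0$.

*Then the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $p$. The same holds if $Tz_n$ in Step 3 is replaced by points $t_n$ satisfying*
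$$\Delta_n:=\|z_n-p\|^2-\|t_n-p\|^2\ge0,\qquad\|t_n-Tz_n\|^2\le K_0\Delta_n+\varepsilon_n, \tag{3.3}$$
*where $K_0\ge0$ is constant and $\varepsilon_n\to0$.*

*Proof.* The choice $t_n=Tz_n$ satisfies (3.3), so we prove the second assertion. Put $u=fp-p$ and $a_n=\|x_n-p\|^2$. By (4), $\|w_n-x_n\|=o(\alpha_n)$.

**Claim 1.** The sequences $\{x_n\}$, $\{w_n\}$, $\{z_n\}$ and $\{t_n\}$ are bounded.

For large $n$, Lemma 3.1 and (3.3) give $\|t_n-p\|\le\|z_n-p\|\le\|x_n-p\|+\alpha_n$. Hence
$$\begin{aligned}\|x_{n+1}-p\|&\le(1-(1-k)\alpha_n)\|x_n-p\|+\alpha_n(1+\|u\|)\\&\le\max\Big\{\|x_n-p\|,\frac{1+\|u\|}{1-k}\Big\},\end{aligned}$$
and the claim follows.

**Claim 2.** With $D_n=(1-\alpha_n)\big[(1-\nu^2)\|w_n-y_n\|^2+\Delta_n\big]\ge0$,
$$a_{n+1}\le(1-(1-k)\alpha_n)a_n-D_n+2\alpha_n\langle u,x_{n+1}-p\rangle+o(\alpha_n). \tag{3.4}$$

The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and convexity give
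$$\begin{aligned}a_{n+1}&\le\|\alpha_n(fz_n-fp)+(1-\alpha_n)(t_n-p)\|^2+2\alpha_n\langle u,x_{n+1}-p\rangle\\
&\le(1-(1-k)\alpha_n)\|z_n-p\|^2-(1-\alpha_n)\Delta_n+2\alpha_n\langle u,x_{n+1}-p\rangle.\end{aligned}$$
Now apply Lemma 3.1 and $\|w_n-p\|^2=a_n+o(\alpha_n)$.

Suppose, for a contradiction, that $\limsup a_n>\varepsilon>0$. By (3.4), Lemma 2.1 applies with $\theta=(1-k)\varepsilon/2$. Take $\{n_i\}$ satisfying (2.3). Passing to a diagonal subsequence preserves (2.3), so we may assume that $x_{n_i+j}\rightharpoonup\xi_j$ for every $j\ge1$.

**Claim 3.** We have $D_{n_i+j}\to0$ for each $j\ge0$, and
$$\Big\langle u,\frac1l\sum_{j=1}^l\xi_j-p\Big\rangle\ge\frac\theta2,\qquad\forall\,l\ge1. \tag{3.5}$$

Fix $l$ and let $i\ge l$. Summing (3.4) over $n_i\le n<n_i+l$ and using (2.3), we obtain
$$\sum_nD_n+\sum_n\alpha_n\big((1-k)a_n-\theta\big)\le2\sum_n\alpha_n\langle u,x_{n+1}-p\rangle+o(\alpha_{n_i}).$$
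All terms other than the first sum tend to zero, which proves the first assertion. For each $j$, condition (3) gives $\alpha_{n_i+j}/\alpha_{n_i}\to1$, and (2.3) gives $\liminf_ia_{n_i+j}\ge\varepsilon$. Discard the first sum, divide by $\alpha_{n_i}$ and let $i\to\infty$. This proves (3.5).

**Claim 4.** The sequence $\{\xi_j\}$ is a weak limit orbit of $T$ contained in $VI(C,\mathscr A)$.

Fix $j$ and let $n=n_i+j$. By Claim 3, $w_n-y_n\to0$ and $\Delta_n\to0$ as $i\to\infty$. Lemma 3.1 gives $\xi_j\in VI(C,\mathscr A)$ and $z_n-x_n\to0$, while (3.3) gives $t_n-Tz_n\to0$. Also $x_{n+1}-t_n=\alpha_n(fz_n-t_n)\to0$. Using these facts for $j$ and $j+1$, we find
$$z_{n_i+j}\rightharpoonup\xi_j,\qquad z_{n_i+j+1}-Tz_{n_i+j}\to0,$$
as claimed.

The means in (3.5) are bounded, so they have a weak cluster point $m$. It lies in $VI(C,\mathscr A)$ because this set is closed and convex, and in $F(T)$ because $T$ is mean demiclosed. Thus $m\in\Omega$ and $\langle u,m-p\rangle\ge\theta/2$, contrary to (3.1). □

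### 3.2. The Tseng-type algorithm

**Algorithm 2** (Abbas and Iqbal [1])

**Initialization and Step 1:** As in Algorithm 1, with additional parameters $\beta_n\in(0,1]$.

**Step 2:** Put $z_n=y_n-\lambda_n(\mathscr Ay_n-\mathscr Aw_n)$ and $t_n=(1-\beta_n)z_n+\beta_nTz_n$.

**Step 3:** Put $x_{n+1}=\alpha_nfz_n+(1-\alpha_n)t_n$.

**Lemma 3.2.** *The conclusions of Lemma 3.1 hold for Algorithm 2.*

*Proof.* In the notation of that lemma, $z=y+d$, so
$$\|z-q\|^2=\|w-q\|^2-\|w-y\|^2+\|d\|^2-2\langle w-y-d,y-q\rangle.$$
The last inner product is nonnegative by (3.2) with $c=q$. The rest of the proof is unchanged. □

**Theorem 3.2.** *Let $T$ be mean demiclosed, let (1)–(4) hold, and let $\beta:=\inf_n\beta_n>0$. Then the sequence $\{x_n\}$ of Algorithm 2 converges strongly to $p$.*

*Proof.* Quasi-nonexpansiveness gives $\Delta_n\ge\beta_n(1-\beta_n)r(z_n)^2$. Therefore
$$\|t_n-Tz_n\|^2=(1-\beta_n)^2r(z_n)^2\le\Delta_n/\beta,$$
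and (3.3) holds. The proof of Theorem 3.1 uses the formula for $z_n$ only through Lemma 3.1, so it applies here. □

Unlike [1, Theorem 3.2], this result does not require $\sum|\beta_{n+1}-\beta_n|<\infty$. A positive lower bound on $\beta_n$ is not listed there, but is used to obtain [1, (3.33)].

### 3.3. Exact thresholds

The next proof localizes the telescoping argument familiar from Baillon's nonlinear ergodic theorem [3] and its extensions [11].

**Lemma 3.3.** *Let $T\in\mathcal N(\psi)$, and let $m$ be a weak cluster point of the means of a weak limit orbit. Suppose that $m\notin F(T)$, and put $q=P_{F(T)}m$. Then there are $\delta,K>0$ such that*
$$2\langle y-Ty,m-y\rangle+r(y)^2\le K\psi(r(y))\qquad\text{whenever }\|y-q\|\le\delta. \tag{3.6}$$

*Proof.* Take $z_{i,j}$ and $\xi_j$ as in Definition 2.2. By a diagonal argument, we may assume that $c_j=\lim_i\|z_{i,j}-\xi_j\|^2$ exists for each $j$. For $y\in E$, put
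$$\Phi_j(y)=\lim_i\|z_{i,j}-y\|^2=\|\xi_j-y\|^2+c_j.$$
This is bounded in $j$, and $\lim_i\|Tz_{i,j}-y\|^2=\Phi_{j+1}(y)$.

Quasi-nonexpansiveness gives $\Phi_{j+1}(q)\le\Phi_j(q)$. Thus the closed ball with center $q$ and radius $\Phi_j(q)^{1/2}$ contains every $\xi_l$ with $l\ge j$, and hence contains $m$. Consequently, for each $j$ and all large $i$,
$$R_1:=\tfrac12\|m-q\|\le\|z_{i,j}-q\|\le R_2,$$
where $R_2>R_1$ does not depend on $i$ or $j$.

Take the corresponding $\delta,K$ from Definition 2.1, and let $\|y-q\|\le\delta$. Putting $x=z_{i,j}$ in (2.2) and letting $i\to\infty$ gives $\Phi_{j+1}(Ty)\le\Phi_j(y)+K\psi(r(y))$. Equivalently,
$$2\langle y-Ty,\xi_j-y\rangle+r(y)^2\le K\psi(r(y))+\Phi_j(Ty)-\Phi_{j+1}(Ty).$$
Average over $1\le j\le l$. The last two terms contribute $O(1/l)$, and passing to the cluster point $m$ proves (3.6). □

Call $T$ *admissible* if Algorithm 1 converges strongly to a point of $\Omega$ for all $C,\mathscr A,S,f$ satisfying the standing assumptions, and all starting points and parameters satisfying (1)–(4).

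**Theorem 3.3.** *Let $\psi$ be a gauge and let $\dim E\ge2$.*

*(a) Every $T\in\mathcal N(\psi)$ is admissible if and only if $\limsup_{r\downarrow0}\psi(r)/r^2<\infty$.*

*(b) If $\dim E=\infty$, every continuous $T\in\mathcal N(\psi)$ is admissible if and only if $\liminf_{r\downarrow0}\psi(r)/r^2<\infty$.*

*(c) If $\dim E<\infty$, every continuous $T\in\mathcal N(\psi)$ is admissible if and only if $\liminf_{r\downarrow0}\psi(r)/r=0$.*

*In each case the condition on $\psi$ implies that $T$ is mean demiclosed, so Theorems 3.1 and 3.2 apply. This implication does not require $\dim E\ge2$.*

*Proof.* Necessity is proved in Example 4.1. For sufficiency, suppose that $T\in\mathcal N(\psi)$ is not mean demiclosed, and take $m\ne q$ as in Lemma 3.3.

For $0<t<1$, the point $y_t=q+t(m-q)$ is closer to $m$ than $q$ is, so it is not fixed. By (2.1),
$$0<r(y_t)\le2t\|m-q\|,\qquad2\langle y_t-Ty_t,m-y_t\rangle\ge\frac{1-t}{t}\,r(y_t)^2.$$
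Hence (3.6) gives, for all small $t>0$,
$$\frac{\psi(r(y_t))}{r(y_t)^2}\ge\frac1{Kt}. \tag{3.7}$$

**Case (a).** Letting $t\to0$ in (3.7) gives $\limsup\psi(r)/r^2=\infty$, contrary to the assumption.

**Case (b).** Fix a small $t_0>0$. By continuity, $r(y_t)$ takes every value in $(0,r(y_{t_0})]$ as $t$ ranges over $(0,t_0]$. By (3.7), $\psi(r)/r^2\ge1/(Kt_0)$ on that interval. Since $t_0$ is arbitrarily small, $\psi(r)/r^2\to\infty$, contrary to the assumption.

**Case (c).** We use a variant of Browder's approximants [5] with prescribed residual. Choose $r_i\to0$ with $0<r_i<r(m)$ and $\psi(r_i)/r_i\to0$. The mapping
$$G_i(y)=Ty+\frac{r_i}{\max\{r_i,\|m-Ty\|\}}(m-Ty)$$
is continuous, and $G_i(y)$ lies on the segment from $Ty$ to $m$. It therefore maps the closed ball with center $q$ and radius $\|m-q\|$ into itself. By Brouwer's theorem it has a fixed point $v_i$ in this ball.

If $\|m-Tv_i\|\le r_i$, then $v_i=m$ and $r(m)\le r_i$, which is false. Hence $v_i\ne m$ and
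$$v_i-Tv_i=r_i\frac{m-v_i}{\|m-v_i\|}.$$
By (2.1), $\langle m-v_i,v_i-q\rangle\ge0$, so $\|m-v_i\|\le\|m-q\|$. Every cluster point of $\{v_i\}$ is a fixed point of $T$ satisfying the same bound, and so equals $q$. Thus $v_i\to q$. For large $i$, (3.6) now gives
$$2\|m-v_i\|\le K\psi(r_i)/r_i\to0.$$
It follows that $m=q$, a contradiction. □

**Corollary 3.1.** *Let $T:E\to E$ have a fixed point and satisfy one of the following conditions for all $x,y\in E$:*

*(i) $\varphi(r(y))\le\|x-y\|$ implies $\|Tx-Ty\|\le\|x-y\|$, where $\varphi:[0,\infty)\to[0,\infty]$ and $\lim_{r\downarrow0}\varphi(r)=\varphi(0)=0$;*

*(ii) $\|Tx-Ty\|^2\le\|x-y\|^2+Kr(y)^2$, where $K\ge0$ is any constant.*

*Then $T$ is quasi-nonexpansive and mean demiclosed. In particular, Theorems 3.1 and 3.2 apply under Condition $(C_\lambda)$ for every $\lambda>0$, without continuity of $T$.*

*Proof.* Taking $y\in F(T)$ proves quasi-nonexpansiveness. In case (i), given $q$ and $R_1$, choose $\delta\le R_1/2$ such that $\varphi\le R_1/2$ on $[0,2\delta]$. By (2.1), the pairs in Definition 2.1 satisfy $\varphi(r(y))\le\|x-y\|$, so $T\in\mathcal N(0)$. In case (ii), $T\in\mathcal N(r^2)$. Apply Theorem 3.3(a). □

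The choice $\varphi(r)=r/2$ recovers [1, Theorem 3.1].

For continuous mappings in finite dimension, mean demiclosedness is also necessary for each individual mapping, if convergence is required to survive inexact evaluation.

**Theorem 3.4.** *Let $\dim E<\infty$, and let $T$ be continuous and quasi-nonexpansive. The following are equivalent:*

*(i) $T$ is mean demiclosed.*

*(ii) For each $x\in E$, all cluster points of $\frac1l\sum_{j=1}^lT^jx$ lie in $F(T)$.*

*(iii) For all data satisfying the standing assumptions and (1)–(4), Algorithm 1 converges to a point of $\Omega$ whenever $Tz_n$ is replaced by points $t_n$ with $t_n-Tz_n\to0$ and $\|t_n-q\|\le\|z_n-q\|$ for all $q\in\Omega$.*

*Proof.* Here the weak limit orbits are exactly the orbits of $T$, so (i) and (ii) are equivalent. Theorem 3.1 shows that (i) implies (iii).

Suppose that (ii) fails at $x$. The closure $X$ of its orbit is compact and $T(X)\subset X$. We use standard facts about a continuous self-map of a compact metric space [22]: weak* cluster points of the empirical measures of an orbit are invariant, and the invariant probability measures form the closed convex hull of the ergodic ones. Since $F(T)$ is closed and convex, some ergodic measure $\pi$ on $X$ has barycenter $m\notin F(T)$. Translate so that $P_{F(T)}m=0$.

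For $q\in F(T)$, the function $\|\cdot-q\|$ does not increase under $T$, and its integral is preserved. By ergodicity and continuity, it is constant on $\operatorname{supp}\pi$. Therefore all $\xi\in\operatorname{supp}\pi$ have the same norm $R\ge\|m\|>0$ and satisfy $\langle\xi,q\rangle=\langle m,q\rangle\le0$. The closed convex cone
$$C=\{y:\langle y,q\rangle\le0\text{ for all }q\in F(T)\}$$
thus contains $m$ and $\operatorname{supp}\pi$, and $C\cap F(T)=\{0\}$.

By Birkhoff's ergodic theorem, there is an orbit $\xi_n=T^n\xi_0$ in $\operatorname{supp}\pi$ whose means tend to $m$. Take $\mathscr A=0$, $\gamma_n=0$, $\alpha_n=1/(n+1)$ and $f\equiv u:=R^2m/\|m\|^2$. Then $\Omega=\{0\}$, and
$$c_n:=\frac1{nR^2}\sum_{j=0}^{n-1}\langle u,\xi_j\rangle\to1.$$
Choose $N$ with $c_n>0$ for $n\ge N$. Start the algorithm at index $N$ with $x_N=c_N\xi_{N-1}$, and use $t_n=c_n\xi_n$.

All $x_n$ lie in $C$, so $z_n=x_n$. Step 3 gives $\langle x_n,\xi_{n-1}\rangle=R^2c_n$, whence $\|x_n\|\ge Rc_n=\|t_n\|$. Moreover $x_n-\xi_{n-1}\to0$, so $t_n-Tx_n\to0$ by uniform continuity of $T$ on bounded sets. But $\|x_n\|\to R>0$, and (iii) fails. □

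## 4. EXAMPLES

**Example 4.1** (Necessity in Theorem 3.3). Write $E=\mathbb R\times\mathbb R\times E_0$ and $x=(s,a,v)$. Let $Q:E_0\to E_0$ satisfy $\|Qv\|\le1$. Let $\rho:\mathbb R\to[0,\infty)$ vanish outside $(0,2)$ and satisfy $0<\rho(a)\le a/4$ on $(0,2)$. Both will be chosen below. With $t_+=\max\{t,0\}$, put
$$e(x)=\tfrac12(a-1-|s|)_+,\qquad\chi(x)=(\rho(a)-|s|-\|v\|)_+.$$
If $\chi(x)>0$, put
$$g(x)=\frac{4\chi(x)^2}{a},\qquad h(x)=-\chi(x)\,Q\Big(\frac v{\chi(x)}\Big).$$
Otherwise put $g(x)=0$ and $h(x)=0$. Define
$$Tx=\big(-s-\operatorname{sgn}(s)\min\{|s|,e(x)\},\ a-e(x)-g(x),\ h(x)\big).$$
When $\chi(x)>0$, we have
$$0<a<2,\qquad g(x)\le\chi(x)\le\frac a4,\qquad\|h(x)\|^2\le\chi(x)^2=\frac{a\,g(x)}4,\qquad\|x\|\le2a. \tag{4.1}$$
In particular, $T$ is continuous if $\rho$ and $Q$ are.

Note that $r(x)\ge2|s|$ and $r(x)\ge e(x)+g(x)$. A fixed point therefore has $s=0$ and $e=g=0$. It follows that $v=0$, $\rho(a)=0$ and $a\le1$. Hence
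$$F(T)=\{(0,a,0):a\le0\}.$$

**Claim 1.** Algorithm 1 can diverge for $T$.

Take $C=E$, $\mathscr A=0$, $\gamma_n=0$, $f\equiv(0,3,0)$, $x_1=(1,2,0)$, and any $\alpha_n\le1/2$ satisfying (1)–(3). Then $z_n=x_n$. For $0\le\alpha\le1/2$,
$$T(\pm(1-\alpha),2+\alpha,0)=(\mp1,2,0).$$
Thus $x_{n+1}=((-1)^n(1-\alpha_n),\,2+\alpha_n,\,0)$, which does not converge even weakly.

**Claim 2.** If $y=(s',a',v')$ and $|s'|+a'\le1$, then for every $x$,
$$\|Tx-Ty\|^2-\|x-y\|^2\le(2a'-a)g(x)+(2|a-a'|+2)g(y). \tag{4.2}$$

We have $e(y)=0$. Write $e=e(x)$ and $g=g(x)$. By (4.1), the three coordinates contribute to the left side at most
$$2e(|s|+|s'|)+e^2,$$
$$-2(e+g)(a-a')+2e^2+2g^2+(2|a-a'|+1)g(y),$$
$$\tfrac12ag+g(y),$$
respectively. If $e>0$, then $a=1+|s|+2e$, so the terms containing $e$ sum to $e(2|s'|+2a'-2-e)\le0$. If $g>0$, then $2g\le a/2$, so the terms containing $g$ sum to at most $(2a'-a)g$. This proves (4.2).

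**Claim 3.** The mapping $T$ is quasi-nonexpansive. It belongs to $\mathcal N(\psi)$ provided that, for some constant $K'$,
$$g(y)\le K'\psi(r(y))\quad\text{whenever }r(y)\text{ is sufficiently small}. \tag{4.3}$$

For $y\in F(T)$, the right side of (4.2) is nonpositive. This proves the first assertion.

Now fix $q\in F(T)$ and $0<R_1<R_2$. Choose $\delta\le\min\{1/2,R_1/4\}$, with $\delta<\|q\|$ if $q\neq0$. Let $x,y$ be as in Definition 2.1, and suppose that $g(x)>0$. If $q\ne0$, then $a'<0<a$. If $q=0$, then $2a'\le R_1/2\le a$ by (4.1). So the first term on the right of (4.2) is never positive, and
$$\|Tx-Ty\|^2\le\|x-y\|^2+(2R_2+3)g(y).$$
Since $r(y)\le2\delta$, decreasing $\delta$ and applying (4.3) proves the claim.

It remains to choose $\rho$ and $Q$ when the conditions of Theorem 3.3 fail.

**Case (c).** Suppose that $\liminf\psi(r)/r>0$. Take $Q=0$ and $\rho(a)=a(2-a)/8$ on $(0,2)$. Then $T$ is continuous, and (4.3) follows from $g(y)\le r(y)$.

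**Cases (a) and (b), with $\dim E\ge3$.** Choose $Q$ with values in the unit sphere of $E_0$ and with $Qv=v/\|v\|$ for $\|v\|\ge1/2$. In an infinite-dimensional normed space there is a continuous retraction $Q_0$ of the closed unit ball onto its sphere [7]. In case (b), we make $Q$ continuous by setting $Qv=Q_0(2v)$ for $\|v\|\le1/2$.

Since $\|v+Qv\|\ge1/2$ for all $v$, we have $r(x)\ge\|v-h(x)\|\ge\chi(x)/2$. Consequently,
$$\|v\|\le3r(x),\qquad\rho(a)\le\chi(x)+|s|+\|v\|\le6r(x). \tag{4.4}$$
Because $\psi$ is nondecreasing, (4.3) holds with $K'=4$ as soon as
$$\rho(a)^2\le a\,\psi(\rho(a)/6)\qquad(0<a<2). \tag{4.5}$$
Let $I_j=[2^{-j},2^{1-j})$ for $j\ge0$.

In case (a), $\limsup\psi(r)/r^2=\infty$. Choose $\tau_j\in(0,2^{-j-2}]$ with $\tau_j^2\le2^{-j}\psi(\tau_j/6)$, and put $\rho=\tau_j$ on $I_j$. Then (4.5) holds.

In case (b), $\psi(r)/r^2\to\infty$. Choose $\tau_j\in(0,2^{-j-2}]$ such that $t^2\le2^{-j}\psi(t/6)$ for all $t\in(0,\tau_j]$. Take a continuous positive $\rho$ on $(0,2)$ with $\rho\le\tau_j$ on $I_j$ and $\rho(a)\to0$ as $a\to2$. Then (4.5) holds and $T$ is continuous.

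In all cases so far, $I-T$ is demiclosed at zero. In case (c) this follows from continuity. In the other two cases, let $x_i=(s_i,a_i,v_i)\rightharpoonup(s,a,v)$ with $r(x_i)\to0$. Then $s=0$ and $a\le1$, and (4.4) gives $v=0$ and $\rho(a_i)\to0$. Since $\rho$ is locally bounded away from zero on $(0,2)$, we get $a\le0$. Thus the hypothesis used for relaxed methods does not suffice for Algorithm 1.

**Case (a), with $\dim E=2$.** Delete the coordinate $s$, take $E_0=\mathbb R$, and keep $Q$ and $\rho$ from case (a), except that $\rho(2)=\tau_0$. Redefine $e(x)=(a-2)_+$. The fixed points are again the points $(a,0)$ with $a\le0$. The terms containing $e$ in Claim 2 now sum to $2e(a'-2)\le0$, and the other estimates are unchanged, with $a=2$ allowed. Hence $T\in\mathcal N(\psi)$.

With $x_1=(3,0)$, $f\equiv(3,0)$ and the other data from Claim 1, we get $x_{n+1}=(2+\alpha_n,0)\to(2,0)\notin F(T)$. This completes the proof of Theorem 3.3. □

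**Example 4.2** (Condition (E) is insufficient). Let $T$ be the continuous mapping of case (c) on $\mathbb R^2$, and let $y=(s,a)$.

If $a\ge3/2$, then $a\le3(a-1)\le3(|s|+2e(y))\le8r(y)$. If $0<a<3/2$, then $\rho(a)\ge a/16$, so either $|s|\ge a/32$ or $g(y)\ge a/256$. Thus $a_+\le256\,r(y)$ in every case, and $q=P_{F(T)}y$ satisfies $\|y-q\|\le257\,r(y)$. For every $x$,
$$\|y-Tx\|\le\|y-q\|+\|x-q\|\le514\,r(y)+\|x-y\|.$$
So $T$ satisfies Condition (E), although it is not admissible.

**Example 4.3** (An admissible mapping satisfying no Condition $(C_\lambda)$). On $\mathbb R^2$, let $T(s,a)=(-s,Ua)$, where $Ua=a/2$ for rational $a$ and $Ua=0$ otherwise. For $y=(s',a')$ we have $r(y)\ge|a'|/2$, and
$$(Ua-Ua')^2\le\tfrac14\big(|a-a'|+2|a'|\big)^2\le(a-a')^2+8r(y)^2.$$
Since $T0=0$, Corollary 3.1(ii) applies.

Now take $y=(0,a')$ with $a'>0$ rational, and $x=(1,a)$ with $a$ irrational and $|a-a'|<a'/2$. Then $\|Tx-Ty\|>\|x-y\|\ge1$, while $r(y)=a'/2$ can be arbitrarily small. Hence $T$ satisfies $(C_\lambda)$ for no $\lambda>0$.
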